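# Why Teach from the Extremes: On a Sum-of-Squares Proof of the Optimal Teaching Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Khan, Zhu and Mutlu that identifies the best pair of examples for teaching a threshold to a Gibbs learner distracted by irrelevant features. The original proof first shows that an optimal pair is symmetric and then optimizes by differentiation. We replace both stages with one identity, which writes the learner's risk as its minimum value plus a sum of two squares over a positive denominator. The identity also shows that the optimum is unique, and that the optimal distance from the decision boundary equals the minimum risk. We then give short, self-contained proofs of the two accompanying results, on high dimensions and on longer teaching sequences.

## 1 Introduction

A teacher who wants to convey a threshold must decide how far from it to place her examples. The teaching dimension model [4] places them as close as possible, while curriculum learning [1] starts far away and moves inward. Khan, Zhu and Mutlu [6] observed the second behavior in human teachers and explained it with a model in which the learner also entertains irrelevant features. Their main theorem [6, Theorem 1] gives the risk-minimizing pair of examples in closed form.

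Two lines of earlier work bear on this theorem. The first is machine teaching, surveyed in [9]. It includes optimal teaching pairs for Bayesian threshold learners [8] and for large margin classifiers [7], but these results concern different objectives. We know of no proof of the theorem other than the one in [6]. The second is fractional programming, where Jagannathan [5] and Dinkelbach [2] optimize a ratio by studying its numerator minus a multiple of its denominator. Our proof applies their idea, although it needs none of their results.

This paper contributes (i) a proof of the main theorem by a single completion of squares and (ii) direct proofs of its companions [6, Corollary 2 and Theorem 3]. The model and the three results are due to Khan *et al.*, and we keep their numbering. The proof of Theorem 3 uses the classical device of closing a gap between uniform points by a translation; see [3, Section I.7] for the theory of such gaps.

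## 2 Two Ways to Minimize the Risk

We begin with the argument of [6]. The risk is a ratio $N/D$, with $N=u^2+v^2+c$ and $D=2(u+v+c)$. Here $u$ and $v$ are the distances of the two examples from the boundary, and $c$ is a constant. The first stage shifts an asymmetric pair to a symmetric one of smaller risk, so that a minimizer must have $u=v$. The second stage differentiates along this diagonal and is left to the reader. Written out, it consists of computing the derivative $(2u^2+2cu-c)/(2u+c)^2$, finding its positive root, checking that the root is feasible, and checking that it is a global minimum.

The alternative is to look at $N-\rho D$ for a number $\rho$, as in [2, 5]. In this difference the two variables separate:
$$N-\rho D=(u-\rho)^2+(v-\rho)^2+(c-2\rho^2-2\rho c).$$
*Choosing the positive $\rho$ that makes the last term vanish gives the minimum and the minimizer together.* The quadratic equation and the feasibility check are common to both arguments. The symmetry reduction, the derivative, and the passage from a critical point to a global minimum are no longer needed.

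## 3 An Algebraic Account of the Optimal Teaching Pair

### 3.1 The Model and Its Risk

The setting is that of [6]. Test instances $\mathbf x$ are uniform on $[0,1]^d$, and the label is $1$ exactly when the first coordinate is at least $\frac12$. A hypothesis consists of a coordinate $k$, a threshold $\theta\in[0,1]$, and a choice of which side of $\theta$ is positive. The *version space* is the set of hypotheses that agree with all teaching examples so far. The learner draws a hypothesis uniformly from it, with thresholds measured by length. The *risk* $R$ is the expected test error of that hypothesis.

Suppose the teacher has shown $t$ examples, including both labels. Let $a$ be the smallest first coordinate of a positive example and $b$ the largest first coordinate of a negative one. For $t=2$ these are just the first coordinates of the two examples. The labels force $0\le b<\frac12\le a\le1$, and we call such pairs *admissible*. Put
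$$u=a-\tfrac12,\qquad v=\tfrac12-b.$$

In the first coordinate, the consistent thresholds form an interval from $b$ to $a$, and the threshold $\theta$ has error $|\theta-\frac12|$. In a coordinate $k\ge2$, let $c_k$ be the length of the set of consistent thresholds, and put $c=\sum_{k=2}^d c_k$. Each of these hypotheses has error $\frac12$, because the true label is a fair bit independent of coordinate $k$. Averaging over the version space gives
$$R=\frac{\frac12u^2+\frac12v^2+\frac12c}{u+v+c}=\frac{u^2+v^2+c}{2(u+v+c)}.\tag{1}$$

As in [6], the teacher controls only first coordinates and minimizes (1) over $a,b$ for a given $c$. The other coordinates of the examples are independent uniform variables. For $t=2$, each $c_k$ is the distance between two such variables, so $c>0$ almost surely when $d\ge2$.

### 3.2 The Optimal Distance from the Boundary Equals the Minimum Risk

**Theorem 1.** *Let $c>0$ and $r=\frac{\sqrt{c^2+2c}-c}{2}$. The minimum of $R$ over admissible pairs is $r$. It is attained at, and only at,*
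$$a=\tfrac12+r=\frac{\sqrt{c^2+2c}-c+1}{2},\qquad b=1-a.$$

*Proof.* Squaring $2r+c=\sqrt{c^2+2c}$ gives
$$c=2r^2+2rc.\tag{2}$$
Since $r>0$, this gives $c>2rc$. Thus $0<r<\frac12$, and the stated pair is admissible. Substituting (2) in the numerator of (1),
$$R=\frac{(u^2+r^2)+(v^2+r^2)+2rc}{2(u+v+c)}=r+\frac{(u-r)^2+(v-r)^2}{2(u+v+c)}.\tag{3}$$
Hence $R\ge r$, with equality exactly when $u=v=r$. $\qquad\square$

There is an intuitive reason why $r$ is both a distance and a risk. Moving an example outward from distance $u$ admits new hypotheses whose error is about $u$. This lowers the average error precisely when $u$ is below that average. The teacher should therefore stop where the two are equal.

In the degenerate case $c=0$, equation (1) gives $\frac{u+v}{4}\le R\le\frac{u+v}{2}$. The infimum is then $r=0$, and it is approached exactly as $a,b\to\frac12$. So the formula remains correct as a limit, the limiting pair itself being inadmissible.

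The opposite regime, of many irrelevant features, follows from (2).

**Corollary 2.** *For $c>0$, the optimal pair satisfies $1-a=b<\frac1{4c}$. For $t=2$, it converges almost surely to $a=1$, $b=0$ as $d\to\infty$.*

*Proof.* Dividing (2) by $2c$ gives $b=\frac12-r=r^2/c<1/(4c)$. For $t=2$ the $c_k$ are independent, identically distributed, bounded and of positive mean. By the strong law of large numbers, $c\to\infty$ almost surely. $\qquad\square$

Identity (3) also covers a finite pool, which need not contain any symmetric pair. While $u,v\le r$, increasing either one decreases the numerator of the last fraction in (3) and increases its denominator, so $R$ decreases. Now fix a pool with both labels and with first coordinates in $(0,1)$, and compare pairs at a common value of $c$, as in [6]. For large $c$, every instance in the pool is within distance $r$ of the boundary, since $r\to\frac12$. The outermost positive and negative instances then form an optimal pair.

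### 3.3 Later Teaching Pairs Move Inward

Further examples eliminate irrelevant hypotheses and so reduce $c$. One volume computation gives the exact law of $c_k$.

**Theorem 3.** *Suppose that $t_0$ of the $t$ examples are negative, where $0<t_0<t$, and let $p=2/\binom{t}{t_0}$. Then $c_2,\dots,c_d$ are independent, and each is distributed as $\alpha\beta$, where $\alpha\sim\mathrm{Bernoulli}(p)$ and $\beta\sim\mathrm{Beta}(1,t)$ are independent.*¹ *In particular,*
$$\mathbb E(c)=\frac{2(d-1)}{\binom{t}{t_0}(t+1)}.$$

*Proof.* Fix $k\ge2$ and $0\le s<1$. The $k$th coordinates of the examples form a uniform point of $[0,1]^t$. We have $c_k>s$ exactly when every positive example exceeds every negative one by more than $s$ in this coordinate, or the reverse. These two events are disjoint, and the reflection $z\mapsto1-z$ shows that they are equally likely.

Subtract $s$ from the coordinates of the positive examples. This translation maps the first event onto the part of $[0,1-s]^t$ in which the negative examples have the $t_0$ smallest values. By symmetry, that part occupies a fraction $1/\binom{t}{t_0}$ of the cube. Therefore
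$$\Pr(c_k>s)=p\,(1-s)^t.$$
This equals $\Pr(\alpha\beta>s)$, since $\beta$ has density $t(1-s)^{t-1}$. The $c_k$ are independent because they depend on different coordinates. Integrating over $s$ gives $\mathbb E(c_k)=p/(t+1)$, and summing over $k$ gives $\mathbb E(c)$. $\qquad\square$

Now let the teacher present examples in pairs, and write $c(t)$ and $r(t)$ for the values after $t=2,4,\dots$ examples. New examples only remove hypotheses, so $c(t)$ is nonincreasing. By (2), $c=2r^2/(1-2r)$, which is increasing in $r\in[0,\frac12)$. Hence $r(t)$ is nonincreasing too. The pairs $\frac12\pm r(t)$ are therefore nested: each is innermost when it is shown, and so attains the minimum in Theorem 1. (When $c(t)=0$, this is meant in the limiting sense of Section 3.2.)

Equation (2) also gives $2r\le\sqrt{2c}$. By Jensen's inequality and Theorem 3, the width $a-b=2r(t)$ of the optimal pair satisfies
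$$\mathbb E(a-b)\le\sqrt{2\,\mathbb E(c(t))}=2\sqrt{\frac{d-1}{\binom{t}{t/2}(t+1)}}\le 2^{1-t/2}\sqrt{d-1}.$$
The last step holds because $\binom{t}{t/2}$ is the largest of $t+1$ binomial coefficients that sum to $2^t$.

## 4 Conclusion and Future Work

The optimal teaching pair of Khan, Zhu and Mutlu can be read from identity (3), together with its symmetry, its uniqueness and its risk. The quadratic relation (2) behind that identity accounts for both ends of the curriculum. The optimal examples lie within $1/(4c)$ of the extremes, which matters when $c$ is large, and within $\sqrt{c/2}$ of the boundary, which matters when $c$ is small.

Like the original theorem, ours treats $c$ as given when the pair is chosen. A teacher who knows only the law of $c$ would instead minimize an average of ratios of the form (1). It would be interesting to know whether that problem has an equally short solution.

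## Footnotes

¹ For the literal equality $c_k=\alpha_k\beta_k$ written in [6], let $\alpha_k=\mathbf 1_{\{c_k>0\}}$. Let $\beta_k=c_k$ when $c_k>0$, and let $\beta_k$ be a fresh $\mathrm{Beta}(1,t)$ variable otherwise. By the tail formula in the proof, $\beta_k$ is $\mathrm{Beta}(1,t)$ given either value of $\alpha_k$, so the two are independent.
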